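\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{shuffle}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\sig}{\mathbf{Sig}}
\newcommand{\bsig}{\mathbf{BSig}}
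\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{The Exact Depth of Iterated Signature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\begin{abstract}
In this paper, we determine exactly which signature levels are reached by composing signature models of low level. For every sequence of truncation levels $k_1,\dots,k_L$, an explicit integer recursion gives the largest $N$ such that all models of level $N$ can be replicated, with intermediate paths of any dimension. For $L$ layers of level two the answer is the Fibonacci number $F_{L+2}$, rather than the value $2^L$ suggested by counting degrees. The same thresholds hold for geometric rough paths, for branched signatures of time series and semimartingales, and for branched rough paths after the Hairer--Kelly extension. This settles the depth of the architecture proposed in [Ali--Feng, arXiv:2511.00018]. We give two applications. Taylor expansions of linear controlled differential equations are computed at the optimal depth by level-two layers of polynomial width. For deep signature transforms with arbitrary smooth pointwise maps we again find the exact level, and show that these maps do not raise it when all $k_l$ are odd.
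\end{abstract}

\maketitle

\section{Introduction}

\textbf{Background and motivation.}
A signature model of level $N$ for a path $\bX:[0,T]\to\RR^d$ is a linear combination
\[
\mathbf{S}^N_\ell(\bX)_{0t}=\sum_{|\bw|\le N}\ell_{\bw}\ip{\sig(\bX)_{0t},\bw}
\]
of its iterated integrals. A branched signature model $\mathbf M^N_\ell(\bX)_{0t}$ is defined in the same way, with forests in place of words \cite{gubinelli,alifeng}. The number of terms grows exponentially in $N$. To avoid this cost, Ali and Feng \cite[Section 3.2]{alifeng} propose to treat the output of a low-level model as a new path and to iterate:
\begin{equation}\label{eq:stack}
\bX\ \longmapsto\ \mathbf S^{k_L}_{\ell^{(L)}}\Big(\cdots\mathbf S^{k_2}_{\ell^{(2)}}\big(\mathbf S^{k_1}_{\ell^{(1)}}(\bX)\big)\cdots\Big).
\end{equation}
For a branched rough path, they apply \eqref{eq:stack} to the geometric extension of \cite{hairerkelly}. The value of this scheme depends on one question: \emph{how many layers are needed to replicate every model of level $N$?} They state that levels multiply under composition in the classical case, so that $\lceil\log_2N\rceil$ layers of level two would suffice. In the branched case their count is $N-1$.

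The multiplicative count bounds the degree of the output, but not every term of that degree is reached. Take two layers of level two, with an intermediate path of any dimension. The part of degree four of the output is a combination of the elements $(ij\shuffle p)\,q$, where $i,j,p,q$ are letters. The coefficients of each such element satisfy
\[
\ell_{1121}-2\ell_{1211}+\ell_{2111}=0 .
\]
Thus the iterated integral indexed by $1121$ is out of reach, and the multiplicative count fails at every width.

Several earlier results are close to this question. Compositions of signature maps were introduced in \cite{deepsig}, and a low-rank version in \cite{seq2tens}. Their algebra is that of the half-shuffle product \cite{schutz,colmenarejo} and of its discrete analogue \cite{iss}. Every iterated integral is a polynomial in Hall integrals \cite{sussmann,salvi}, and also in iterated areas \cite{areas}; these results do not count the layers spent on forming products. Newton iteration doubles the order of a series solution of a linear equation \cite{bostan}, but each step uses more than one round of multiplication. For state-space models, sufficiently long chains of diagonal linear equations are as expressive as dense ones \cite{cirone}. The closest depth result is in \cite{heo}, building on \cite{krener}: abelian layers joined by arbitrary smooth maps simulate a solvable system in as many layers as its derived length. This gives logarithmic depth for nilpotent systems, with a state dimension that is exponential in the level. To our knowledge, even the growth rate of the level reached by \eqref{eq:stack} was not known.

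\textbf{Main results.}
We answer the question for every sequence $\bk=(k_1,\dots,k_L)$ of integers $k_l\ge2$. For integers $a,b$ and $w\ge0$, put
\begin{equation}\label{eq:D}
D_{a,b}(w)=\lfloor w/2\rfloor\,b+(w\bmod 2)\,a ,
\end{equation}
and define
\begin{equation}\label{eq:rec}
(a_0,b_0)=(1,2),\qquad a_l=D_{a_{l-1},b_{l-1}}(k_l),\qquad b_l=D_{a_{l-1},b_{l-1}}(k_l+1).
\end{equation}
Let $d\ge3$, or let $d=2$ and all $k_l$ be equal. Theorem~\ref{thm:main} shows that the composition \eqref{eq:stack}, with vector-valued intermediate paths, \emph{replicates all models of level $N$ if and only if $N\le a_L$}. It also shows that the terminal outputs determine the signature up to level $N$ if and only if $N<b_L$. Table~\ref{tab} lists the first values.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc|c}
 & $L=1$ & $L=2$ & $L=3$ & $L=4$ & $L=5$ & growth per layer\\ \hline
$k=2$ & 2 & 3 & 5 & 8 & 13 & $(1+\sqrt5)/2$\\
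$k=3$ & 3 & 7 & 15 & 31 & 63 & $2$\\
$k=4$ & 4 & 10 & 28 & 76 & 208 & $1+\sqrt3$\\
$k=5$ & 5 & 17 & 53 & 161 & 485 & $3$
\end{tabular}
\medskip
\caption{The exact level $a_L$ reached by $L$ layers of level $k$.}
\label{tab}
\end{table}

For level two, the optimal number of layers is therefore $\log_\phi N+O(1)$, where $\phi$ is the golden ratio. The theorem applies equally to branched layers built from It\^o integrals or from left-point sums of data, where it reduces the count $N-1$ exponentially. It also applies to branched rough paths through their geometric extension (Corollary~\ref{cor:HK}).

The optimal depth does not require exponential width for structured models. Theorem~\ref{thm:width} shows that a model with coefficients $\ell_\bw=\alpha^\top M_{w_1}\cdots M_{w_n}\beta$, for $r\times r$ matrices $M_i$, is computed at this depth by level-two layers of width at most $12r^4N^4$, whatever the dimension $d$. Theorem~\ref{thm:approx} gives the optimal depth for approximating linear equations, up to an additive constant. Finally, Theorem~\ref{thm:deep} shows that with arbitrary smooth pointwise maps around the layers, the exact level becomes $2\prod_l(\lfloor k_l/2\rfloor+1)-1$.

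The recursion \eqref{eq:rec} comes from two kinds of Lie polynomials. One kind, of degree $a$, maps the features of a layer to constants. The other, of degree $b$, maps them to zero. They lower the level of a model built on these features by one and by two respectively, so their brackets give obstructions for the next layer. The main work is to prove that nothing else obstructs. For this we factor the signature into pieces whose differentials are balanced products, and distribute the factors of these products among the layers.

Section~\ref{sec:pre} sets up a calculus that covers the classical and the It\^o case together. Section~\ref{sec:model} states the main theorem and proves its negative half. Section~\ref{sec:construction} constructs the optimal models. Sections~\ref{sec:linear} and~\ref{sec:deep} contain the applications to linear equations and to deep signature transforms.

\section{Preliminaries}\label{sec:pre}

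\subsection{Words and differentials}
We consider two cases.
\begin{itemize}
\item In the \emph{classical case}, the inputs are weakly geometric rough paths in $\RR^d$, of any regularity. These include continuous paths of bounded variation.
\item In the \emph{It\^o case}, the inputs are c\`adl\`ag semimartingales in $\RR^d$. These include time series, viewed as piecewise constant paths, for which integrals are left-point sums.
\end{itemize}
Let $\xi_1,\dots,\xi_d$ be commuting symbols of degree one, which stand for the increments of the input. In the classical case we impose $\xi_i\xi_j=0$ for all $i,j$, and in the It\^o case we impose no relation. Each nonzero monomial $x$ of positive degree in these symbols gives a \textbf{letter} $[x]$ of the same degree. We abbreviate $[\xi_i]$ to $i$.

Let $\cA$ be the real span of the words in these letters, graded by total degree, and let $\cA^+$ be the span of the nonempty words. With the empty word as unit, the rule
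\[
\bu[x]\cdot\bv[y]=(\bu\cdot\bv[y])[x]+(\bu[x]\cdot\bv)[y]+(\bu\cdot\bv)[xy]
\]
defines a commutative and associative product on $\cA$ \cite{hoffman}. In the classical case the last term is absent, and this is the shuffle product.

Let $\Omega=\cA[\xi_1,\dots,\xi_d]$, with the above relations on the $\xi_i$, and let $\Omega^+$ be the ideal generated by the $\xi_i$. Then $\Omega$ is a commutative algebra, graded by total degree, and $\Omega=\RR\oplus\cA^+\oplus\Omega^+$. Define a linear map $\delta:\cA\to\Omega^+$ by $\delta1=0$ and $\delta(\bu[x])=\bu\,x$. It restricts to a degree-preserving bijection $\cA^+\to\Omega^+$, whose inverse we denote by $\int$. The definition of the product reads
\begin{equation}\label{eq:leibniz}
\delta(fg)=f\,\delta g+g\,\delta f+\delta f\,\delta g .
\end{equation}
For subspaces $U,U'\subset\Omega$, we write $UU'$ for the span of the products of their elements.

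Each $f\in\cA$ defines a path $f(\bX)$. In the classical case $f(\bX)_t=\ip{\sig(\bX)_{0t},f}$. In the It\^o case $1(\bX)=1$ and $(\bu[x])(\bX)_t=\int_0^t\bu(\bX)_{s-}\,d\bX^x_s$, where $\bX^{\xi_i}=\bX^i$ and $\bX^{xy}$ is the quadratic covariation of $\bX^x$ and $\bX^y$. Integration by parts and associativity of the integral give
\begin{equation}\label{eq:eval}
(fg)(\bX)_t=f(\bX)_t\,g(\bX)_t,\qquad \Big({\textstyle\int} f\,\delta g\Big)(\bX)_t=\int_0^tf(\bX)_{s-}\,dg(\bX)_s .
\end{equation}
For a rough input, the paths $f(\bX)$ are coordinates of the solution of a linear rough differential equation. They carry its canonical lift, and \eqref{eq:eval} follows from the smooth case by continuity \cite{frizvictoir}.

In the classical case, we pair $\cA$ with the noncommutative polynomials in $\se_1,\dots,\se_d$, so that the words $\bv$ are dual to the products $\se_\bv=\se_{v_1}\cdots\se_{v_n}$. Let $\bX$ be the piecewise linear path with increments $t_1\se_{v_1},\dots,t_n\se_{v_n}$. Its signature is $\exp(t_1\se_{v_1})\cdots\exp(t_n\se_{v_n})$, so
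\begin{equation}\label{eq:polar}
\ip{f,\se_\bv}\ \text{ is the coefficient of }t_1\cdots t_n\text{ in }f(\bX)_T .
\end{equation}
In particular, $f$ is determined by its terminal values on piecewise linear paths.

\subsection{Branched signature layers}
Let $E\subset\cA^+$ be a subspace. We evaluate rooted forests with vertices decorated by elements of $E$ as follows. A forest is the product of its trees. The tree obtained by attaching a possibly empty forest $h$ to a root decorated by $e$ is $\int h\,\delta e$. Let $B_j(E)$ be the span of the nonempty forests with at most $j$ vertices. Thus $B_0(E)=0$ and $B_1(E)=E$.

By \eqref{eq:eval}, if $e_1,\dots,e_n$ span $E$, then $\RR+B_j(E)$ is the space of branched signature models of level $j$ of the path $(e_1(\bX),\dots,e_n(\bX))$. To handle functions and differentials at the same time, put
\[
\Phi_j=\Phi_j(E)=\RR\oplus B_j(E)\oplus\delta B_j(E).
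\]
Note that $\theta\in\Phi_j\cap\Omega^+$ implies $\int\theta\in B_j(E)\subset\Phi_j$.

\begin{lem}\label{lem:filtration}
For all $i,j\ge0$ and $k\ge1$, the following hold.
\begin{enumerate}
\item $\Phi_i\Phi_j\subset\Phi_{i+j}$.
\item $B_{k+1}(E)\subset B_2(B_k(E))$.
\item In the classical case, $B_k(E)=\int(\RR+B_{k-1}(E))\,\delta E$. Hence branched and classical signature models of level $k$ span the same space.
\end{enumerate}
\end{lem}

\begin{proof}
For trees $\tau_1,\dots,\tau_q$, equation \eqref{eq:leibniz} gives
\begin{equation}\label{eq:forest}
\delta(\tau_1\cdots\tau_q)=\sum_{\emptyset\ne I\subset\{1,\dots,q\}}\ \prod_{p\notin I}\tau_p\prod_{p\in I}\delta\tau_p .
\end{equation}
We claim that $\Phi_j$ is the span of the products $h\,\delta\tau_1\cdots\delta\tau_q$, where $q\ge0$, $h$ is a possibly empty forest, and there are at most $j$ vertices in total. This implies (1).

By \eqref{eq:forest}, $\Phi_j$ is contained in this span. For the converse we use induction on $q$, the case $q=0$ being clear. If $q\ge1$, then $h\,\delta\tau_1$ is the differential of the tree obtained by attaching $h$ to the root of $\tau_1$, so we may assume $h=1$. Now \eqref{eq:forest} expresses $\delta\tau_1\cdots\delta\tau_q$ through $\delta(\tau_1\cdots\tau_q)$ and products with fewer differentials. This proves the claim.

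A forest with $k+1$ vertices is either a product of two smaller forests, or a tree $\int h\,\delta e$ in which $h$ has $k$ vertices. This proves (2). In the classical case only the terms with $|I|=1$ survive in \eqref{eq:forest}. This gives the formula in (3), and by induction $B_k(E)$ is spanned by iterated integrals.
\end{proof}

\section{Iterated Signature Model}\label{sec:model}

\subsection{The exact level}

\begin{defn}[Iterated signature model]
A \emph{layer of level $k$} maps a finite-dimensional path $\bY$ to a finite-dimensional path whose components are of the form $t\mapsto\mathbf S^k_\ell(\bY)_{0t}$ in the classical case, and $t\mapsto\mathbf M^k_\ell(\bY)_{0t}$ in the It\^o case. An \emph{iterated model of type $\bk=(k_1,\dots,k_L)$} is a composition of layers of levels $k_1,\dots,k_L$, applied in this order, with scalar output. Its \emph{width} is the largest dimension of an intermediate path.
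\end{defn}

A layer can copy the increments of its input, so skip connections are included. Put
\[
V_0=\operatorname{span}\{[\xi_1],\dots,[\xi_d]\},\qquad V_l=B_{k_l}(V_{l-1}).
\]
The iterated models of type $\bk$ are exactly the maps $\bX\mapsto f(\bX)$ with $f\in\RR+V_L$. Indeed, the outputs of the $l$-th layer lie in $\RR+V_l$, and since $V_l$ is finite-dimensional, we may let this layer output a basis of it.

\begin{thm}[Exact level of iterated models]\label{thm:main}
Let $k_1,\dots,k_L\ge2$, and define $(a_L,b_L)$ by \eqref{eq:rec}. The following hold in both the classical and the It\^o case.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every classical or branched signature model of level $a_L$ coincides, for all inputs and all times, with an iterated model of type $\bk$.
\item Every such model of level $b_L-1$ is a polynomial in finitely many iterated models of type $\bk$.
\end{enumerate}
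Suppose in addition that
\begin{equation}\label{eq:dim}
d\ge3,\qquad\text{or}\qquad d=2\ \text{ and }\ k_1=\dots=k_L .
\end{equation}
Then both levels are optimal.
\begin{enumerate}[label=\textup{(\roman*)},start=3]
\item There is a word $\bw$ of length $a_L+1$ in the letters $1,\dots,d$ such that no iterated model of type $\bk$ has terminal value $\bw(\bX)_T$ for all piecewise linear paths $\bX$. In the It\^o case the same is true with time series in place of piecewise linear paths.
\item There is a piecewise linear path whose signature is nonzero at level $b_L$, and on which every iterated model of type $\bk$ has the same terminal value as on a constant path.
\end{enumerate}
\end{thm}

We prove (iii) and (iv) in the next subsection, and (i) and (ii) in Section~\ref{sec:construction}. We will use some elementary properties of $D=D_{a,b}$. If $1\le a<b\le2a$, then $D$ is strictly increasing and
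\begin{equation}\label{eq:Dprop}
D(w+2)=D(w)+b,\qquad D(v+w)\le D(v)+D(w),\qquad \frac{w}{2}\,b\le D(w)\le\Big\lceil\frac w2\Big\rceil b .
\end{equation}
It follows that $D(k)<D(k+1)\le2D(k)$ for $k\ge1$. Hence $a_l<b_l\le2a_l$ for every $l$.

\begin{cor}\label{cor:constant}
Let $d\ge2$ and $k_1=\dots=k_L=k$. If $k$ is odd, then $a_L=2\big(\frac{k+1}2\big)^L-1$. If $k$ is even, then $a_0=1$, $a_1=k$ and $a_{l+1}=\frac k2(a_l+a_{l-1})$. In particular $a_L=F_{L+2}$ for $k=2$, where $F_1=F_2=1$. The least number of layers of level $k$ that replicates all models of level $N$ is $\log_{\rho_k}N+O(1)$, where
\[
\rho_k=\frac{k+1}{2}\quad(k\text{ odd}),\qquad \rho_k=\frac{k+\sqrt{k^2+8k}}{4}\quad(k\text{ even}).
\]
\end{cor}

\begin{proof}
If $k_l$ is odd, then \eqref{eq:rec} gives $b_l=\frac{k_l+1}2b_{l-1}$ and $b_l-a_l=b_{l-1}-a_{l-1}$. If $k_l$ is even, it gives $a_l=\frac{k_l}2b_{l-1}$ and $b_l=a_l+a_{l-1}$. Solve these recursions and apply Theorem~\ref{thm:main}.
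\end{proof}

\subsection{Obstructions from Lie polynomials}\label{sec:obstruction}
We work first in the classical case. For a polynomial $P$ in $\se_1,\dots,\se_d$, define $\partial_P:\cA\to\cA$ by $\ip{\partial_Pf,Q}=\ip{f,PQ}$. Then $\partial_{PQ}=\partial_Q\partial_P$. The operator $\partial_{\se_i}$ removes an initial letter $i$, and it is a derivation of the shuffle product. Hence $\partial_P$ is a derivation whenever $P$ is a Lie polynomial. We write $\Lie_n$ for the space of homogeneous Lie polynomials of degree $n$.

\begin{lem}\label{lem:lower}
Let $E\subset\cA^+$. Put $C_j=\RR+B_j(E)$ for $j\ge0$ and $C_j=0$ for $j<0$. Let $R$ and $P$ be Lie polynomials with $\partial_RE\subset\RR$ and $\partial_PE=0$. Then $\partial_RC_j\subset C_{j-1}$ and $\partial_PC_j\subset C_{j-2}$ for all $j$.
\end{lem}

\begin{proof}
Let $U$ be $R$ or $P$, and let $\partial_U$ act on $\Omega$ through the coefficients of $1,\xi_1,\dots,\xi_d$. It commutes with $\delta$, because one operator removes initial letters and the other removes final letters. For $f\in\cA$ and $e\in E$ we have $\delta\partial_Ue=0$, so
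\[
\delta\,\partial_U{\textstyle\int} f\,\delta e=\partial_U(f\,\delta e)=(\partial_Uf)\,\delta e .
\]
Therefore $\partial_U\int f\,\delta e\in\RR+\int(\partial_Uf)\,\delta e$. The assertions hold for $j\le1$ by assumption. For $j\ge2$ they follow by induction from this formula and Lemma~\ref{lem:filtration}(3).
\end{proof}

\begin{lem}\label{lem:witness}
Assume \eqref{eq:dim}. There are nonzero $R\in\Lie_{a_L}$ and $P\in\Lie_{b_L}$ with $\partial_RV_L\subset\RR$ and $\partial_PV_L=0$.
\end{lem}

\begin{proof}
Let $d\ge3$. We construct by induction a nonzero $R_l\in\Lie_{a_l}$ with $\partial_{R_l}V_l\subset\RR$, and a subspace $\cP_l\subset\Lie_{b_l}$ of dimension at least three whose elements annihilate $V_l$. Start with $R_0=\se_1$ and $\cP_0=\Lie_2$.

Given $R_l$ and $\cP_l$, define for $m\ge1$
\[
\cQ_2=\cP_l,\qquad \cQ_{2m+2}=[\cP_l,\cQ_{2m}],\qquad \cQ_{2m+1}=[R_l,\cQ_{2m}].
\]
The elements of $\cQ_w$ have degree $D_{a_l,b_l}(w)$. By Lemma~\ref{lem:lower} with $E=V_l$, they map $C_j$ into $C_{j-w}$.

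We check that $\dim\cQ_w\ge3$. Linearly independent homogeneous polynomials of one degree generate a free associative algebra. Hence $\cQ_{2m}$ is the part of degree $m$ of a free Lie algebra on at least three generators, and its dimension is at least three. Commuting elements of a free Lie algebra are proportional, since its subalgebras are free \cite[Chapter 2]{reutenauer}. As $a_l<mb_l$, the bracket with $R_l$ is injective on $\cQ_{2m}$, so $\dim\cQ_{2m+1}\ge3$ as well.

With $k=k_{l+1}$, we can now take any nonzero $R_{l+1}\in\cQ_k$ and put $\cP_{l+1}=\cQ_{k+1}$.

For $d=2$ we start the induction later. If $k\ge3$, take $0\ne R_1\in\Lie_k$ and $\cP_1=\Lie_{k+1}$, which has dimension at least three. If $k=2$, nonzero elements of $\Lie_2$ and $\Lie_3$ prove the case $L=1$. By Lemma~\ref{lem:lower}, any nonzero element of $\Lie_3$ then serves as $R_2$. Since $V_2$ has degree at most four, we may take $\cP_2=\Lie_5$, which has dimension six.
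\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)} and \textup{(iv)}]
On piecewise linear paths, It\^o layers are classical layers by Lemma~\ref{lem:filtration}(3). Moreover, the iterated sums of a sampled piecewise linear path converge to its iterated integrals as the mesh tends to zero. An identity for all time series therefore implies the same identity for all piecewise linear paths. So it suffices to treat the classical case.

Take $R$ and $P$ from Lemma~\ref{lem:witness}. For $f\in\RR+V_L$ we have
\begin{equation}\label{eq:orth}
\ip{f,R\se_1}=\ip{\partial_Rf,\se_1}=0 .
\end{equation}
Any word $\bw$ with $\ip{\bw,R\se_1}\ne0$ has length $a_L+1$ and lies outside $\RR+V_L$. Together with \eqref{eq:polar}, this proves (iii).

By Chow's theorem \cite[Theorem 7.28]{frizvictoir}, the exponential of a Lie polynomial agrees, up to any prescribed level, with the signature of a piecewise linear path. Choose such a path $\bX$ for $\exp(P)$, up to level $\max(b_L,k_1\cdots k_L)$. Its signature equals $P\ne0$ at level $b_L$. For $f\in V_L$,
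\[
f(\bX)_T=\sum_{j\ge1}\frac1{j!}\ip{\partial_Pf,P^{j-1}}=0 .
\]
This proves (iv).
\end{proof}

\subsection{Iterated models on the extended path}
Let $\Psi$ be the Hairer--Kelly map. It sends a forest $h$ with $|h|$ vertices to a combination of words whose letters are trees, with $|h|$ vertices in total. An \emph{extension of order $N$} of a branched rough path $\bX$ is a weakly geometric rough path $\bar\bX$, indexed by the trees with at most $N$ vertices, such that
\[
\ip{\bsig(\bX)_{0t},h}=\ip{\sig(\bar\bX)_{0t},\Psi(h)}\qquad\text{for }|h|\le N .
\]
Such extensions are constructed in \cite{hairerkelly,tapiazambotti}.

\begin{cor}\label{cor:HK}
If $N\le a_L$, then for every branched signature model $\mathbf M^N_\ell$ there is a classical iterated model of type $\bk$ that maps every extension $\bar\bX$ of order $N$ of every branched rough path $\bX$ to $\mathbf M^N_\ell(\bX)$. Under \eqref{eq:dim}, this fails for $N>a_L$.
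\end{cor}

\begin{proof}
The words in $\Psi(h)$ have length at most $|h|$. Hence $\mathbf M^N_\ell(\bX)$ is a classical model of level $N$ in $\bar\bX$, and Theorem~\ref{thm:main}(i) applies.

Conversely, the words of $\Psi(h)$ that use only single vertices form the usual shuffle expansion of the forest integral. So a piecewise linear path $\bX$ has the extension $(\bX,0)$. The word of Theorem~\ref{thm:main}(iii), read as a tree without branching, then cannot be replicated.
\end{proof}

\begin{rem}
The extension is needed for this gain. Work in the Connes--Kreimer algebra, and suppose that layers integrate only against combinations of trees. A layer of level two then raises the height of a tree by at most one, so a tree of height $N$ requires $N-1$ layers. This is the additive behaviour described in \cite{alifeng}. Integration by parts, in either of the forms \eqref{eq:leibniz}, makes the depth logarithmic.
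\end{rem}

\section{Construction of the optimal models}\label{sec:construction}
The arguments of this section apply to both cases, in any dimension.

\subsection{A balanced factorization of the signature}
We define subspaces $H_n\subset\cA^+$, homogeneous of degree $n$, together with the following notions.

\begin{defn}
A \emph{factor} of degree $n$ is an element of $H_n$ or, if $n=1$, one of the $\xi_i$. A \emph{chain} is a list of factors $z_1,\dots,z_q$ of degrees $n_1\ge\dots\ge n_q$. We identify it with the product $z_1\cdots z_q\in\Omega$, and the empty chain is $1$. A nonempty chain is \emph{balanced} if $z_q$ is one of the $\xi_i$ and
\[
n_p\le n_{p+1}+\dots+n_q\qquad\text{for all }p<q .
\]
The space $H_n$ is the span of the elements $\int\fc$, where $\fc$ is a balanced chain of total degree $n$.
\end{defn}

The definition is a recursion on $n$. It gives $H_1=V_0$, and the factors of a balanced chain of degree $n\ge2$ have degree less than $n$. Removing an initial segment from a balanced chain leaves a chain that is balanced or empty. We also need two ways of enlarging a balanced chain.

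\begin{lem}\label{lem:closure}
After reordering the factors, the following are balanced chains:
\begin{enumerate}
\item the product of $z\in H_n$ and a balanced chain of degree at least $n$;
\item the product of two balanced chains.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), insert $z$ just before the first factor of degree at most $n$. The factors after $z$ either form the whole original chain, or are all the factors that followed some factor of degree greater than $n$. In both cases their total degree is at least $n$. The other inequalities are preserved.

For (2), merge the two lists, keeping the order within each. Every factor is still followed by the factors that followed it before. One of the two final factors comes last, and the other has degree one.
\end{proof}

Let $\mathfrak M$ be a unital associative real algebra, and choose $M_x\in\mathfrak M$ for each letter $[x]$. For a word $\bw$, let $M_\bw$ be the corresponding ordered product. We work with formal series in $\Omega\otimes\mathfrak M$, graded by the degree in $\Omega$. A superscript $\nu$ denotes the component of degree $\nu$, and the \emph{coefficients} of a component are its coordinates in a basis of $\mathfrak M$. Put
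\[
S=\sum_\bw\bw\otimes M_\bw,\qquad \omega_1=\sum_xx\otimes M_x,\qquad\text{so that}\qquad\delta S=S\omega_1 .
\]
We remove one degree at a time from $S$. This is a variant of the product expansions of \cite{wilcox} and \cite{sussmann}, and the balance condition is modelled on the ordering of factors in Hall integrals. Let $S_1=S$. Given that $S_n-1$ has no component of degree below $n$, put
\[
Z_n=S_n^{\,n},\qquad S_{n+1}=S_n(1+Z_n)^{-1},\qquad\omega_n=S_n^{-1}\delta S_n .
\]
Then $S_{n+1}-1$ has no component of degree below $n+1$, and
\begin{equation}\label{eq:product}
S=S_{n+1}(1+Z_n)\cdots(1+Z_1).
\end{equation}
Also $\omega_n^\nu=0$ for $\nu<n$, and $\omega_n^n=\delta Z_n$. Applying \eqref{eq:leibniz} to $S_n=S_{n+1}(1+Z_n)$ gives
\[
(1+Z_n)\,\omega_n=\delta Z_n+\omega_{n+1}(1+Z_n+\delta Z_n).
\]
Therefore
\begin{equation}\label{eq:gauge}
\omega_{n+1}^\nu=\omega_n^\nu+Z_n\,\omega_n^{\nu-n}-\omega_{n+1}^{\nu-n}(Z_n+\delta Z_n)\qquad\text{for }\nu>n .
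\end{equation}

\begin{lem}\label{lem:generate}
The coefficients of $Z_n$ lie in $H_n$. Every word of degree $\nu$ is a linear combination of chains of degree $\nu$ whose factors lie in $H_1,\dots,H_\nu$.
\end{lem}

\begin{proof}
We show that the coefficients of $\omega_n^\nu$ are combinations of balanced chains of degree $\nu$. For $n=1$ this holds because a monomial in the $\xi_i$ is a balanced chain.

Assume it for $n$. Then $Z_n=\int\omega_n^n$ has coefficients in $H_n$. We prove the statement for $n+1$ by induction on $\nu$, using \eqref{eq:gauge}. The components $\omega_n^{\nu-n}$ and $\omega_{n+1}^{\nu-n}$ vanish unless $\nu-n\ge n$. So Lemma~\ref{lem:closure}(1) applies to their products with $Z_n$, and Lemma~\ref{lem:closure}(2) applies to the product with $\delta Z_n$. This completes the induction.

For the last assertion, let $\mathfrak M$ be the free algebra on the symbols $M_x$, and compare the coefficients of $M_\bw$ in \eqref{eq:product} with $n=\nu$.
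\end{proof}

\subsection{Distributing the factors among the layers}
The next definition records the information that we pass from one layer to the next.

\begin{defn}
Let $1\le a<b\le2a$ be integers. A subspace $E\subset\cA^+$ has \emph{reach} $(a,b)$ if the spaces $\Phi_j=\Phi_j(E)$ have the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item Chains of degree at most $a$ lie in $\Phi_1$, and chains of degree at most $b$ lie in $\Phi_2$.
\item Balanced chains of degree less than $b$ lie in $\Phi_1$, and balanced chains of degree less than $a+b$ lie in $\Phi_1\Phi_1$.
\item Every chain whose factors have degree less than $b$ has an initial segment in $\Phi_1$ which either is the whole chain or has degree at least $b/2$.
\end{enumerate}
\end{defn}

The space $V_0$ has reach $(1,2)$. Indeed, every factor of degree one lies in $\Phi_1(V_0)$. A balanced chain of degree two is a product of two such factors, and hence $H_2\subset\Phi_2(V_0)$. In (R3) we take the first factor.

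\begin{lem}\label{lem:packing}
Let $E$ have reach $(a,b)$, and let $D=D_{a,b}$. For every $j\ge1$, the following hold.
\begin{enumerate}
\item A balanced chain of degree less than $D(j+1)$ lies in $\Phi_s\Phi_{j-s}$ for every $0\le s\le j$. In particular, $H_n\subset\Phi_j$ for $n<D(j+1)$.
\item A chain of degree at most $D(j)$ lies in $\Phi_j$.
\end{enumerate}
\end{lem}

\begin{proof}
We cut a nonempty chain $\fc=z_1\cdots z_q$ as $\fc=u\,\fc'$, and give the initial segment $u$ a weight $w\ge2$, by the following rule.
\begin{enumerate}[label=(\alph*)]
\item If $n_1\ge b$, let $u=z_1$, and define $w$ by $D(w)\le n_1<D(w+1)$.
\item If $n_1<b$, apply (R3) to $\fc$ and then to what remains. Let $u$ be the product of the two segments, and let $w=2$. Then $u\in\Phi_2$.
\end{enumerate}
In both cases, $\fc'$ is empty or $\deg u\ge D(w)$.

(1) We use induction on $j$. Since $D(2)=b$ and $D(3)=a+b$, the cases $j=1,2$ follow from (R2). Let $j\ge3$, and let $\fc$ be balanced of degree less than $D(j+1)$. Then $w\le j$. By \eqref{eq:Dprop}, the chain $\fc'$ is empty, or it is balanced with
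\begin{equation}\label{eq:tail}
\deg\fc'<D(j+1)-D(w)\le D(j+1-w).
\end{equation}
In case (a), balance gives $D(w)\le n_1\le\deg\fc'$. With \eqref{eq:tail} this yields $2w\le j$, and so $u\in\Phi_w$ by induction. In case (b), $w=2\le\lceil j/2\rceil$. Thus in both cases
\[
u\in\Phi_w,\qquad w\le\lceil j/2\rceil<j .
\]
By symmetry we may assume $s\ge\lceil j/2\rceil$, so that $s\ge w$. The induction hypothesis for $j-w$ gives $\fc'\in\Phi_{s-w}\Phi_{j-s}$, and this also holds if $\fc'$ is empty. Hence $\fc\in\Phi_w\Phi_{s-w}\Phi_{j-s}\subset\Phi_s\Phi_{j-s}$.

(2) The statement is trivial for $j=0$, and it is (R1) for $j=1,2$. Let $j\ge3$, and let $\fc$ be nonempty of degree at most $D(j)$. Then $w\le j$, and $u\in\Phi_w$, where in case (a) we use (1). The chain $\fc'$ is empty or has degree at most $D(j)-D(w)\le D(j-w)$. By induction $\fc'\in\Phi_{j-w}$, so $\fc\in\Phi_j$.
\end{proof}

\begin{prop}\label{prop:step}
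If $E$ has reach $(a,b)$ and $k\ge2$, then $B_k(E)$ has reach $(a',b')=(D_{a,b}(k),D_{a,b}(k+1))$.
\end{prop}

\begin{proof}
Write $D=D_{a,b}$, $\Phi_j=\Phi_j(E)$ and $\Phi'_j=\Phi_j(B_k(E))$. Then $\Phi_1'=\Phi_k$, and $\Phi_{k+1}\subset\Phi_2'$ by Lemma~\ref{lem:filtration}(2). So (R1) follows from Lemma~\ref{lem:packing}(2) with $j=k$ and $j=k+1$.

The first part of (R2) is Lemma~\ref{lem:packing}(1) with $j=k$. Exactly one of $k$ and $k+1$ is odd, so
\[
a'+b'=kb+a=D(2k+1).
\]
The second part of (R2) is therefore Lemma~\ref{lem:packing}(1) with $j=2k$ and $s=k$.

For (R3), take a chain whose factors have degree less than $D(k+1)$, and divide it into consecutive pieces. Each factor of degree $n\ge b$ is one piece, of weight $w\in\{2,\dots,k\}$ given by $D(w)\le n<D(w+1)$. The rest of the chain is divided into pieces of weight one, by repeated use of (R3) for $E$. The weights do not increase along the chain. A piece of weight $w$ lies in $\Phi_w$, by Lemma~\ref{lem:packing}(1) or by (R3). Unless it is the last piece, its degree is at least $wb/2$, by \eqref{eq:Dprop} or by (R3).

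Take the shortest initial run of pieces with total weight greater than $k/2$, or all the pieces if there is no such run. Its total weight is at most $k$. This is clear for a single piece. For several pieces, those before the last weigh at most $k/2$ together, and the last weighs no more than the first. Hence the product of the run lies in $\Phi_k=\Phi_1'$. If the run is not the whole chain, then by \eqref{eq:Dprop} its degree is at least
\[
\big(\lfloor k/2\rfloor+1\big)\frac b2=\Big\lceil\frac{k+1}2\Big\rceil\frac b2\ge\frac{D(k+1)}2=\frac{b'}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(ii)}]
By Proposition~\ref{prop:step}, the space $V_L$ has reach $(a_L,b_L)$. A classical or branched model of level $N$ is an element of $\cA$ of degree at most $N$. By Lemma~\ref{lem:generate}, it is a combination of chains of degree at most $N$ with factors in $H_1,\dots,H_N$.

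If $N\le a_L$, then (R1) places the model in $\Phi_1(V_L)\cap\cA=\RR+V_L$. This proves (i). If $N<b_L$, then (R2) gives $H_1,\dots,H_N\subset V_L$. This proves (ii).
\end{proof}

\section{Application I: linear controlled differential equations}\label{sec:linear}
Let $M_1,\dots,M_d\in\RR^{r\times r}$ and $\alpha,\beta\in\RR^r$. Consider the equation
\begin{equation}\label{eq:cde}
d\bY_t=\sum_{i=1}^d\bY_{t-}M_i\,d\bX^i_t,\qquad\bY_0=I,
\end{equation}
with output $\alpha^\top\bY_t\beta$. Its Taylor expansion of order $N$ is the signature model
\begin{equation}\label{eq:taylor}
\sum_{|\bw|\le N}\big(\alpha^\top M_\bw\beta\big)\,\bw ,
\end{equation}
where $\bw$ ranges over words in $1,\dots,d$. A single word of length $N$ is an example, with $r=N+1$. To see this, let $M_i$ have entry $1$ in position $(p,p+1)$ when $w_p=i$, and zeros elsewhere, and let $\alpha$ and $\beta$ be the first and last basis vectors.

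\subsection{Optimal depth with polynomial width}
We now use layers of level two, so that $a_{l+1}=b_l$ and $b_{l+1}=a_l+b_l$. Instead of storing individual chains, we store sums of chains that share their endpoints in a graph of polynomial size. Cutting a computation at prescribed degrees in this way is familiar from depth reduction for arithmetic circuits \cite{vsbr}.

\begin{thm}\label{thm:width}
Let $N\le F_{L+2}$. In both the classical and the It\^o case, the model \eqref{eq:taylor} is an iterated model with $L$ layers of level two and width at most $12r^4N^4$.
\end{thm}

\begin{proof}
Use the factorization \eqref{eq:product} with $M_{\xi_i}=M_i$, and with $M_x=0$ for letters of higher degree. Then $\omega_1$ is homogeneous of degree one. Put $\eta_n=(1+Z_{n-1})\cdots(1+Z_1)\,\omega_1$. By \eqref{eq:product}, we have $\delta S^\nu=\eta_N^\nu$ for $1\le\nu\le N$. For $\nu\ge2$, summing \eqref{eq:gauge} and the relation $\eta_{p+1}=\eta_p+Z_p\eta_p$ gives
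\begin{equation}\label{eq:graph}
\omega_n^\nu=\sum_{p<n}\Big(Z_p\,\omega_p^{\nu-p}-\omega_{p+1}^{\nu-p}(Z_p+\delta Z_p)\Big)\quad(n\le\nu),\qquad
\eta_n^\nu=\sum_{p<\min(n,\nu)}Z_p\,\eta_p^{\nu-p}.
\end{equation}

\emph{The graph.} Introduce a node for each symbol $\omega_n^\nu$ with $1\le n\le\nu\le N$, and for each symbol $\eta_n^\nu$ with $1\le n,\nu\le N$. The \emph{degree} of the node is $\nu$, and $\operatorname{val}(u)$ denotes the matrix represented by a node $u$. Nodes of degree one are called \emph{terminal}. They have value $\omega_1$ and no outgoing edges.

Each product in \eqref{eq:graph} that involves a node gives an edge of degree $p$, from the node on the left-hand side to that node. The other products vanish. The edge carries the corresponding left or right multiplication, which is an $r^2\times r^2$ matrix with entries linear in those of $Z_p$ and $\delta Z_p$.

A \emph{route} is a sequence of consecutive edges. Its operator is the product of their matrices, and its degree is the sum of their degrees. By \eqref{eq:graph}, $\operatorname{val}(u)$ is the sum, over the routes from $u$ to terminal nodes, of their operators applied to $\omega_1$. The edge degrees do not increase along a route. An edge leaving a node of degree $\nu$ has degree at most $\nu/2$ for an $\omega$-node, and at most $\nu-1$ for an $\eta$-node.

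\emph{Blocks.} A \emph{$0$-block} is a single edge of degree one. An \emph{$(l+1)$-block} is one of the following:
\begin{itemize}
\item a single edge whose degree lies in $[b_l,b_{l+1})$;
\item an $l$-block ending at a terminal node;
\item two consecutive $l$-blocks.
\end{itemize}
All edges of an $l$-block have degree less than $b_l$. By induction on $l$, a route has at most one initial segment that is an $l$-block. It has exactly one if it ends at a terminal node and its first edge has degree less than $b_l$. In the inductive step, the degree of the first edge decides whether the first alternative applies. If it does not, the endpoint of the initial $l$-block decides between the other two.

Moreover, an $l$-block that does not end at a terminal node has degree at least $a_l$. This follows by induction from $a_0=1$ and $a_{l+1}=b_l\le2a_l$.

Let $G_l(u,v)$ be the sum of the operators of the $l$-blocks from $u$ to $v$. Let $J_l(u,v)$ be the sum of the operators of the edges from $u$ to $v$ with degree in $[b_l,b_{l+1})$. By uniqueness of the initial block,
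\begin{equation}\label{eq:blocks}
G_{l+1}(u,v)=J_l(u,v)+\mathbf 1_{\{v\text{ terminal}\}}\,G_l(u,v)+\sum_{v'}G_l(u,v')\,G_l(v',v).
\end{equation}
If $u$ is not terminal and all edges leaving $u$ have degree less than $b_l$, then
\begin{equation}\label{eq:value}
\operatorname{val}(u)=\sum_vG_l(u,v)\operatorname{val}(v).
\end{equation}

\emph{The layers.} Let \emph{stage $l$} consist of all the matrices $G_l(u,v)$, the values of the $\omega$-nodes of degree less than $b_l$, and the values of the $\eta$-nodes of degree at most $a_l$. Let $W_l\subset\cA^+$ be the smallest subspace such that $\Phi_1(W_l)$ contains all their entries. There are at most $2N^2$ nodes. Each entry has the form $c+f+\delta g$ and contributes $f$ and $g$ to $W_l$. Hence
\[
\dim W_l\le2\,(4N^4r^4+2N^2r^2)\le12r^4N^4 .
\]
Clearly $W_0\subset V_0$. We claim that all entries of stage $l+1$ lie in $\Phi_2(W_l)$, so that $W_{l+1}\subset B_2(W_l)$.

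Terminal nodes belong to every stage. Let $u$ be another node of stage $l+1$. Its outgoing edges have degree less than $b_l$, because $b_{l+1}\le2b_l$ and $a_{l+1}=b_l$. So \eqref{eq:value} applies. A node $v$ contributing to this sum is terminal or has degree at most $\deg u-a_l$. This number is less than $b_{l+1}-a_l=b_l$ for an $\omega$-node, and at most $b_l-a_l\le a_l$ for an $\eta$-node. Thus $v$ belongs to stage $l$, and the entries of $\operatorname{val}(u)$ lie in $\Phi_1(W_l)\Phi_1(W_l)\subset\Phi_2(W_l)$.

In particular, the entries of $\delta Z_p=\omega_p^p$ and of $Z_p$ lie in $\Phi_2(W_l)$ for every edge degree $p<b_{l+1}$. By \eqref{eq:blocks}, so do the entries of $G_{l+1}(u,v)$. This proves the claim.

For $l<L$, let the $l$-th layer output a basis of $W_l$. Since $N\le a_L$, the space $W_L$ contains the entries of $S^\nu=\int\eta_N^\nu$ for $1\le\nu\le N$. The last layer can therefore output \eqref{eq:taylor}.
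\end{proof}

A layer of level two has quadratically many coefficients for each output. The total number of parameters is thus polynomial in $d$, $r$ and $N$. We have not tried to optimize the exponents.

\subsection{Approximation error}
We return to the classical case and consider paths on $[0,T]$ with $\sum_i\int_0^T|d\bX^i|\le1$. For an equation \eqref{eq:cde}, take the infimum, over all iterated models of type $\bk$, of the uniform error on these paths in approximating $\alpha^\top\bY_T\beta$. Let $\mathcal E(\bk)$ be the supremum of this quantity over all $r$, all unit vectors $\alpha,\beta$, and all matrices $M_i$ of operator norm at most one.

\begin{thm}\label{thm:approx}
Assume \eqref{eq:dim}, and put $n=a_L+1$. Then
\[
(e\,d\,n^4)^{-n}\le\mathcal E(\bk)\le\frac2{n!}.
\]
Consequently, for fixed $d\ge2$ and $k\ge2$, the least number of layers of level $k$ with $\mathcal E(\bk)\le\varepsilon$ is
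\[
\log_{\rho_k}\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}+O(1)\qquad\text{as }\varepsilon\to0 .
\]
\end{thm}

\begin{proof}
The term of level $j$ in the Taylor expansion is at most $1/j!$ in absolute value. Theorem~\ref{thm:main}(i) therefore gives the upper bound.

For the lower bound, take $R$ from Lemma~\ref{lem:witness}, and choose a word $\bw$ of length $n$ that maximizes $|\ip{\bw,R\se_1}|$. As noted after \eqref{eq:taylor}, $\bw(\bX)_T$ is the output of an admissible equation. Let $f\in\RR+V_L$ and $g=\bw-f$. By \eqref{eq:orth} we have $\ip{g,R\se_1}=\ip{\bw,R\se_1}$. Hence some word $\bv$ of length $n$ satisfies $|\ip{g,\se_\bv}|\ge d^{-n}$.

By \eqref{eq:Dprop}, $b_l\ge\frac{k_l+1}2b_{l-1}\ge\sqrt{k_l}\,b_{l-1}$. It follows that $k_1\cdots k_L\le(b_L/2)^2\le a_L^2$, so $g$ has degree at most $n^2$. For $\epsilon\in\{\pm1\}^n$ and $\lambda\in[-1,1]$, let $\bX^{\epsilon,\lambda}$ be the piecewise linear path with increments $\lambda\epsilon_p\se_{v_p}/n$, for $p=1,\dots,n$. Its length is at most one. The function
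\[
\pi(\lambda)=2^{-n}\sum_\epsilon\epsilon_1\cdots\epsilon_n\;g(\bX^{\epsilon,\lambda})_T
\]
is a polynomial of degree at most $n^2$. By \eqref{eq:polar}, its coefficient of $\lambda^n$ is $n^{-n}\ip{g,\se_\bv}$.

Markov's inequality states that $\|q'\|_\infty\le(\deg q)^2\|q\|_\infty$ for polynomials $q$ on $[-1,1]$. Applying it $n$ times gives $n!\,(dn)^{-n}\le n^{4n}\|\pi\|_\infty$. The uniform error of $f$ is at least $\|\pi\|_\infty$, and $n!\ge(n/e)^n$. This proves the lower bound.

Thus $\log(1/\mathcal E(\bk))$ is comparable to $a_L\log a_L$. The last assertion follows from Corollary~\ref{cor:constant}.
\end{proof}

\section{Application II: deep signature transforms}\label{sec:deep}
In the deep signature transforms of \cite{deepsig}, a learned map precedes each signature layer. We consider pointwise maps. For a continuous input $\bX$ of bounded variation, put
\begin{equation}\label{eq:deep}
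\bY^0_t=\bX_t-\bX_0,\qquad\bY^l_t=\sig^{k_l}\big(\sigma_l(\bY^{l-1})\big)_{0t}\quad(1\le l\le L),
\end{equation}
with output $\sigma_{L+1}(\bY^L_T)$. Here $\sigma_1,\dots,\sigma_L$ are smooth maps between finite-dimensional spaces, and $\sigma_{L+1}$ is arbitrary. Define
\[
c_0=2,\qquad c_l=\big(\lfloor k_l/2\rfloor+1\big)\,c_{l-1}.
\]
For $k_l=2$, this doubling corresponds to the derived series used in \cite{heo}. The following theorem treats all levels.

\begin{thm}\label{thm:deep}
Let $d\ge3$ and $k_1,\dots,k_L\ge2$. There are maps $\sigma_1,\dots,\sigma_{L+1}$ for which \eqref{eq:deep} has output $\sig^N(\bX)_{0T}$ for all $\bX$ if and only if $N<c_L$. In that case the maps can be chosen polynomial.
\end{thm}

\begin{proof}
\emph{Sufficiency.} We work in the classical case. Let $E_0\subset\cA^+$ be the subalgebra generated by $V_0$, and let $E_l$ be the subalgebra generated by $B_{k_l}(E_{l-1})$. Finitely many elements of $E_L$ involve only finitely many elements of each earlier $E_l$, so they are computed by \eqref{eq:deep} with polynomial maps. By Lemma~\ref{lem:generate}, it is enough to show that $H_n\subset E_l$ for $n<c_l$. This is clear for $l=0$.

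Assume it for $l-1$, and put $c=c_{l-1}$ and $\Phi_j=\Phi_j(E_{l-1})$. We prove by induction on $j\ge1$ that every balanced chain $\fc=z_1\fc'$ of degree less than $(j+1)c$ lies in $\Phi_{2j}$.

If $n_1<c$, then each factor lies in the algebra $E_{l-1}$ or is one of the $\xi_i$. A nonzero balanced chain has exactly one factor of the second kind, so $\fc\in\Phi_1\Phi_1\subset\Phi_2$. Otherwise put $i=\lfloor n_1/c\rfloor\ge1$. Balance gives
\[
ic\le n_1\le\deg\fc'<(j+1-i)\,c ,
\]
so $1\le i\le j-i$. By induction $z_1\in\Phi_{2i}$ and $\fc'\in\Phi_{2(j-i)}$, and hence $\fc\in\Phi_{2j}$. Taking $j=\lfloor k_l/2\rfloor$ gives $H_n\subset E_l$ for $n<c_l$.

\emph{Necessity.} Fix the maps $\sigma_l$. Let $\Gamma_l$ be the set of piecewise linear inputs for which each of $\bY^0,\dots,\bY^l$ ends at its initial value. Concatenating inputs from $\Gamma_l$ concatenates the paths $\bY^i$ for $i\le l$, and reversing such an input reverses them. This follows from Chen's identity by induction on $i$.

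Hence $\Gamma_l$ is closed under concatenation and reversal, and on $\Gamma_l$ the map $\bX\mapsto\bY^{l+1}_T$ turns these operations into product and inverse in the truncated tensor algebra. Its values have vanishing first level, because $\sigma_{l+1}(\bY^l)$ is a closed path. Put $m=\lfloor k_{l+1}/2\rfloor+1$. An iterated group commutator of $m$ such values differs from $1$ only in levels at least $2m>k_{l+1}$. Therefore iterated commutators of $m$ paths from $\Gamma_l$ belong to $\Gamma_{l+1}$.

Consider the paths in $\Gamma_l$ whose signatures vanish in levels $1,\dots,c_l-1$. Let $\cP_l'$ be the span of the components of level $c_l$ of these signatures. Coordinate squares show that $\cP_0'=\Lie_2$, which has dimension at least three. The leading term of a group commutator is the bracket of the leading terms. So $\cP_{l+1}'$ contains all brackets of $m$ elements of $\cP_l'$. As in Lemma~\ref{lem:witness}, it follows that $\dim\cP_l'\ge3$ for every $l$.

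Some path in $\Gamma_L$ thus has nonzero signature at level $c_L$, while its output equals that of a constant path.
\end{proof}

\begin{cor}
Let $d\ge3$. If all $k_l$ are odd, then iterated signature models reach the same level $a_L=c_L-1$ as deep signature transforms with arbitrary smooth pointwise maps. If all $k_l=2$, then pointwise maps raise the level from $F_{L+2}$ to $2^{L+1}-1$, which is the level reached without them by $L$ layers of level three.
\end{cor}

\begin{proof}
For odd levels, the recursions in the proof of Corollary~\ref{cor:constant} give $b_l=c_l$ and $b_l-a_l=1$. Both assertions now follow from Theorems~\ref{thm:main} and~\ref{thm:deep}.
\end{proof}

\end{document}
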